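# Multi-Armed Bandits with Inertial Movement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandits with Lipschitz losses on $[0,1]^d$ when the learner's position follows a linear law of motion and the learner pays only for departing from it. A theorem of Koren, Livni and Mansour implies that a cost proportional to the departure leaves the minimax regret at $\widetilde\Theta(T^{\frac{d+1}{d+2}})$. We show that this is the limit: for every law and every $\alpha<1$, charging the $\alpha$-th power of the departure increases the exponent. Our main result determines the minimax regret under a unit cost per departure, for every law and up to a factor $T^{o(1)}$, in terms of the covering numbers of an orbit on a torus. Writing the regret as $T^{\frac{D+1}{D+2}}$, we find that: (i) a unit cost per change of velocity gives $D=d+\frac12$; (ii) the best law of order $m$ gives $D=d+\frac1{\lfloor m/2\rfloor+1}$; and (iii) a harmonic oscillator gives $D=d+1-\frac1\mu$ at its worst horizons, where $\mu$ is the irrationality exponent of its frequency.

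## 1 Introduction

In the adversarial Multi-Armed Bandit (MAB) problem a learner picks an action in each of $T$ rounds, sees the loss of that action alone, and is compared with the best fixed action. When the actions are the points of $[0,1]^d$ and the losses are Lipschitz, the minimax regret is $\widetilde\Theta(T^{\frac{d+1}{d+2}})$. Koren, Livni and Mansour [12] proved that it stays the same when the learner also pays for the distance it travels. Say that a problem with regret $T^{\frac{D+1}{D+2}}$ has *effective dimension* $D$. Then paying for distance gives $D=d$, whereas paying one unit for every move gives $D=d+1$.

Both charges presume that the learner stands still when left alone. But a cart keeps rolling and a scanning mirror keeps swinging, and the effort goes into intervening. The owner of a cart, for instance, pays when $x_t-2x_{t-1}+x_{t-2}\ne0$. Under any linear law that permits standing still, the size of an intervention is at most a constant times the recent movement. So by [12], interventions priced by their size add nothing to the regret rate.

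There is reason to hope for more, since one push sends the cart through many actions. At the optimal scale $\epsilon=T^{-1/(d+2)}$, the learner needs about $\epsilon^{-2}$ sweeps of an $\epsilon$-grid. A sweep consists of $\epsilon^{1-d}$ straight lines, for a total of $\epsilon^{-d-1}=\epsilon T$ pushes. This count suggests that even a *fixed* price per intervention is affordable.

We show that it is not, for the cart or for any other linear law, and we determine the true rate for each law. Some cases are:

| Free motion | Effective dimension under a unit cost |
|---|---|
| standing still | $d+1$ |
| constant velocity, or a polynomial of any fixed degree $\ge1$ | $d+\frac12$ |
| oscillation with $s$ typical frequencies | $d+\frac1{s+1}$ |
| oscillation with one frequency of irrationality exponent $\mu$ | $d+1-\frac1\mu$ at the worst horizons |

The lower bound has two ingredients. First, the good actions lie on a Cantor dust with gaps at every scale, so that a free motion of amplitude $R$ loses about $R$ per round. Second, the best action is hidden by Gaussian noise that is correlated both in time and in the *phase* of the free motion. A free motion then reveals about one sample for each distinct phase it visits, however long it runs. The matching algorithm explores along random free motions and cancels such noise using kernels with vanishing moments.

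### 1.1 Related Work

The rate for Lipschitz bandits goes back to Kleinberg [10]; see also [5]. Metric movement costs were introduced in [11] and characterized in [12], which is the closest work to ours. For a unit cost and a general law of motion, the best bounds we know of are $d\le D\le d+1$. The upper bound comes from applying the batching reduction of Arora, Dekel and Tewari [2] to a grid.

With finitely many actions and unit switching costs, Dekel, Ding, Koren and Peres [8] proved the $\widetilde\Omega(T^{2/3})$ lower bound using a multi-scale random walk. Our noise extends their construction from time to phase, and our testing argument follows theirs. The first row of the table is essentially a consequence of [2, 8]. More recently, Gan [9] found the exact logarithmic factors for finitely many actions, and Cesa-Bianchi et al. [7] treated all feedback graphs. In these works every change of action is charged.

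Costs for deviating from a linear recurrence appear in Shi et al. [16], who study competitive ratios for convex losses. Bandit control of linear systems has also been studied for convex losses [6]. Charging for the time during which a control is active is known as hands-off control [14], and exploring by oscillation is the basis of extremum seeking [13].

We use several standard devices: multi-scale piecewise polynomials [1], exploration at a random time within a batch [4, 9], optimistically biased estimates [3], and kernels with vanishing moments [15].

## 2 Problem Setup and Background

### 2.1 Bandits with a Law of Motion

The action set is $K=[0,1]^d$ with the sup norm $\|\cdot\|$, and $B_r(z)$ is the closed ball of radius $r$ in $\mathbb R^d$. An oblivious adversary fixes $1$-Lipschitz losses $\ell_1,\dots,\ell_T:K\to[0,1]$. In round $t$ the learner picks $x_t\in K$, possibly at random, and observes $\ell_t(x_t)$.

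A *law of motion* of order $m\ge1$ is a real monic polynomial $P(\lambda)=\sum_{j=0}^m a_j\lambda^j$ with $P(1)=0$. The *control* in round $t>m$ is
$$u_t=\sum_{j=0}^m a_j\,x_{t-m+j}.$$
A sequence whose controls vanish is a *free motion*. Constant sequences are free, so a fixed action pays nothing. We study
$$\mathrm{Regret}^*_T(P)=\inf_{\text{learners}}\ \sup_{\ell_{1:T}}\ \left\{\mathbb E\Big[\sum_{t=1}^T\ell_t(x_t)+\sum_{t=m+1}^T\mathbf 1\{u_t\ne0\}\Big]-\min_{x\in K}\sum_{t=1}^T\ell_t(x)\right\}.$$
Unit switching costs correspond to $P=\lambda-1$, and the cart to $P=(\lambda-1)^2$.

Throughout, $P$ and $d$ are fixed and $T$ is large. The letters $c,C$ denote positive constants that depend only on $P$ and $d$ and may change between occurrences. A tilde hides powers of $\log T$.

### 2.2 Basic Definitions

Call a root of $P$ *neutral* if it has modulus one. The neutral roots generate a finitely generated subgroup of the unit circle. Let $q$ be the order of its torsion subgroup and $b$ its rank. The $q$-th powers of its elements form a free abelian group, for which we fix a basis $e^{2\pi i\theta_1},\dots,e^{2\pi i\theta_b}$. Then $1,\theta_1,\dots,\theta_b$ are linearly independent over $\mathbb Q$.

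Let $\iota=1$ if some neutral root is repeated, and $\iota=0$ otherwise. Write $\mathbb T=\mathbb R/\mathbb Z$, and $\|\cdot\|_{\mathbb T}$ for the sup-norm distance to $\mathbb Z^b$.

**Definition 1 (Phases).** The *phase space* is $\mathcal X=[0,1]^\iota\times\mathbb T^b$ with the sup metric $\Delta$. Its dimension is $s=b+\iota$. The *phases* of a motion of length $n$ are
$$\omega_{n,l}=(l/n,\ l\theta)\in\mathcal X,\qquad 0\le l<n,$$
with the first coordinate omitted if $\iota=0$. We let $N(n,\delta)$ be the least number of closed $\delta$-balls of $\mathcal X$ that cover them.

**Definition 2 (Scanning number).** For $0<\epsilon\le1$,
$$\mathcal J(\epsilon)=\max_{1\le n\le1/\epsilon}N(n,n\epsilon).$$

To interpret this, consider a motion of length $n$ and amplitude $1/n$. It loses about as much as one intervention costs. It distinguishes actions at resolution $\epsilon$ when their phases are about $n\epsilon$ apart. Thus $\mathcal J(\epsilon)$ measures how many samples one intervention buys.

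The *critical scale* $\epsilon_T$ is the smallest $\epsilon\in\{1,\frac12,\frac14,\dots\}$ with $\epsilon^{d+3}\mathcal J(\epsilon)T\ge1$. Since $\mathcal J$ is nonincreasing and $1\le\mathcal J(\epsilon)\le1/\epsilon$,
$$1\le\epsilon_T^{d+3}\mathcal J(\epsilon_T)\,T\le2^{d+3},\qquad T^{-\frac1{d+2}}\le\epsilon_T\le2T^{-\frac1{d+3}}.\tag{1}$$

The *filling time* $\tau(\delta)$ is the least $n$ such that $\{l\theta:0\le l<n\}$ is $\delta$-dense in $\mathbb T^b$. It is finite by Kronecker's theorem, and equals $1$ if $b=0$. The following facts are proved in Appendix A.1.

**Lemma 3.** *For $n\ge1$, $\delta>0$, $A\ge1$ and $0<\epsilon\le r\le1$:*

1. $N(n,\delta)\le CA^sN(n,A\delta)$.
2. $N(n,\delta)\le(1+2n\epsilon/\delta)\,\mathcal J(\epsilon)$.
3. $\mathcal J(\epsilon)\le3(r/\epsilon)\mathcal J(r)$ *and* $\mathcal J(\epsilon)\le C\epsilon^{-s/(s+1)}$.
4. *For each $l$, at most $CA^sn/N(n,\delta)$ indices $l'$ satisfy $\Delta(\omega_{n,l},\omega_{n,l'})\le A\delta$.*

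## 3 Main Results

### 3.1 Unit Costs

**Theorem 4 (Upper Bound).** *For every law $P$ and every $d\ge1$,*
$$\mathrm{Regret}^*_T(P)=\widetilde O(\epsilon_TT).$$

**Theorem 5 (Lower Bound).** *For every law $P$ and every $d\ge1$,*
$$\mathrm{Regret}^*_T(P)\ge\epsilon_T\,T^{1-o(1)}.$$
*If $\tau(\delta)$ is bounded by a polynomial in $1/\delta$, in particular if $b=0$, then $\mathrm{Regret}^*_T(P)=\widetilde\Omega(\epsilon_TT)$.*

The bounds match for each individual law and at all large horizons. By (1), the rate is of order $\mathcal C^{1/3}T^{2/3}$ with $\mathcal C=\epsilon_T^{-d}/\mathcal J(\epsilon_T)$. This quantity takes the place of the covering complexity of [12].

Call $\theta$ *typical* if $b=0$ or $\|l\theta\|_{\mathbb T}\ge l^{-1/b-o(1)}$ as $l\to\infty$. Almost every $\theta$ is typical, by the Borel–Cantelli lemma.

**Corollary 6.**

1. *For $P=(\lambda-1)^m$ with $m\ge2$, we have $\mathrm{Regret}^*_T(P)=\widetilde\Theta\big(T^{\frac{2d+3}{2d+5}}\big)$.*
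2. *For every $P$, we have $\mathrm{Regret}^*_T(P)\ge T^{\frac{D+1}{D+2}-o(1)}$ with $D=d+\frac1{s+1}$. This exponent is exact when $\theta$ is typical. The least effective dimension among laws of order $m$ is $d+\frac1{\lfloor m/2\rfloor+1}$.*
3. *Let $P=(\lambda-1)(\lambda^2-2\cos(2\pi\theta)\lambda+1)$, where $\theta$ is irrational with irrationality exponent $\mu\in[2,\infty]$. Then*
$$\limsup_{T\to\infty}\frac{\log\mathrm{Regret}^*_T(P)}{\log T}=\frac{D+1}{D+2},\qquad D=d+1-\frac1\mu.$$

Here $\mu$ is the supremum of those $\mu'$ for which $|\theta-a/Q|\le Q^{-\mu'}$ holds for infinitely many fractions $a/Q$. The proof is in Appendix A.2.

### 3.2 Power Costs

The next result shows that, among power costs, the conclusion of [12] stops exactly at linear ones.

**Theorem 7.** *Fix any law $P$ and any $\alpha>0$, and replace the cost $\mathbf 1\{u_t\ne0\}$ by $\|u_t\|^\alpha$. If $\alpha\ge1$, the minimax regret is $\widetilde\Theta(T^{\frac{d+1}{d+2}})$. If $\alpha<1$, it is at least $T^{\frac{D+1}{D+2}-o(1)}$ with*
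$$D=d+\frac{1-\alpha}{(m+2)(s+1)}.$$

The case $\alpha\ge1$ follows directly from [12]. For $0<\alpha<1$ we do not claim that the displayed value of $D$ is sharp.

## 4 Algorithms

We describe the algorithm for Theorem 4 here and analyze it in Appendix B. Put $\epsilon=\epsilon_T$, and let $Z$ be the set of centers of the dyadic cubes of side $\epsilon$ in $K$. The *levels* are $r=\epsilon,2\epsilon,\dots,1$, and $L=O(\log T)$ is their number. For each level let $n_r\le1/r$ attain the maximum in $\mathcal J(r)$, and put $R_r=1/n_r\ge r$.

**Random free motions.** Given $n$, let $G_t\in\mathbb R^d$, for $0\le t<qn$, have independent coordinate processes, each distributed as
$$\sum_\zeta\operatorname{Re}(\xi_\zeta\zeta^t)+\iota\,\frac t{qn}\operatorname{Re}(\xi_*\zeta_*^t).$$
The sum is over the distinct neutral roots, and $\zeta_*$ is a repeated neutral root if there is one. The real and imaginary parts of the $\xi$'s are independent standard Gaussians. Every realization of $G$ is a free motion.

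Choose $A_T=C\sqrt{\log T}$ so that, for all $n\le T$, we have $\max_t\|G_t\|\le A_T-1$ with probability at least $1-T^{-d-1}$. For $z\in Z$, let $r(z)$ be the smallest level with $\operatorname{dist}(z,\partial K)<A_TR_r$. Such a level exists because $R_1=1$.

**Kernels.** Let $\kappa$ be a bounded function supported on $[-\frac12,\frac12]^d$ with $\int\kappa f=f(0)$ for all polynomials $f$ of degree at most $s$. One exists by the Riesz representation theorem on this space of polynomials. Put
$$\kappa_r(x)=r^{-d}\kappa(x/r),\qquad \psi_r=\kappa_r-\kappa_{2r}.$$
Then $\psi_r$ is supported on $B_r(0)$ and is orthogonal to all these polynomials.

**Algorithm 1 (Scanning).** Let $M=q/\epsilon$ and $\eta=1/(\epsilon^2T)$, and start with $p$ uniform on $Z$. In each batch of $M$ rounds, indexed modulo $M$, do the following.

1. Independently draw $z_0\sim p$, a uniform level $r$, a uniform round $t_0$, and a fair coin. Unless stated otherwise below, play $z_0$ and set $\hat\ell(z)=0$.
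2. *Heads (scan).* Draw $G$ with $n=n_r$ and put $y_t=z_0+R_rG_t$. If all $y_t$ lie in $K$, play $y_t$ in round $t_0+t$. In that case, for each $z\in B_{R_r}(z_0)$ with $r<r(z)$, set
$$\hat\ell(z)=\frac{2L\,U(z)}{p(B_{R_r}(z))},\qquad U(z)=\frac1n\sum_{l=0}^{n-1}\ell_{t_0+ql}(y_{ql})\,\frac{\psi_r(y_{ql}-z)}{\varrho_l(y_{ql})},$$
where $\varrho_l$ is the density of $y_{ql}$ given $z_0$ and $r$.
3. *Tails (probe).* Draw $y$ uniformly from $B_{2r}(z_0)$. If $y\in K$, play it in round $t_0$. In that case, for each $z\in B_r(z_0)$ with $r=r(z)$, set
$$\hat\ell(z)=\frac{2L}{p(B_r(z))}(4r)^d\kappa_r(y-z)\,\ell_{t_0}(y).$$
4. With a large enough constant $C$, let
$$v(z)=CL\Big(\frac1{p(B_{r(z)}(z))}+\sum_{r'<r(z)}\frac{(R_{r'}/r')^d}{\mathcal J(r')\,p(B_{R_{r'}}(z))}\Big).$$
If $2\eta v(z)>1$, set $\tilde\ell(z)=0$. Otherwise obtain $\tilde\ell(z)$ by clipping $\hat\ell(z)$ to $[-\frac1{2\eta},\frac1{2\eta}]$ and subtracting $2\eta v(z)$.
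5. Multiply $p(z)$ by $e^{-\eta\tilde\ell(z)}$ and normalize.

The main step of the analysis shows that one scan is worth $\mathcal J(r)$ independent samples. For $r<r(z)$, the quantity $U(z)$ is defined even if the motion leaves $K$, because $\psi_r(\cdot-z)$ vanishes outside $K$.

**Lemma 8.** *Fix $t_0$, a level $r<r(z)$, and $z_0\in B_{R_r}(z)$. Then $\mathbb E[U(z)^2]\le C(R_r/r)^d/\mathcal J(r)$.*

## 5 Lower Bounds

This section gives the construction and derives Theorems 5 and 7 from four lemmas, which are proved in Appendix A.

### 5.1 The Construction

**The dust.** Let $H\ge6d$ be a parameter; the constants $c,C$ do not depend on it. Starting from $[0,1]$, remove from every interval its open middle part of relative length $1/H$, and do this $g$ times. What remains is a union $E$ of $2^g$ intervals of length $r=2^{-g}(1-1/H)^g$. Successive lengths differ by a factor of at most $8/3$, so $r$ can be prescribed within a factor of $3$. We always take $1/T\le r\le1/12$.

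The set $E^d$ consists of $k\ge2$ disjoint cubes of side $r$, with centers $z_1,\dots,z_k$. Since $g\le\log_2T$ and $1-1/H\ge4^{-1/H}$,
$$k=r^{-d}(1-1/H)^{gd}\ge r^{-d}\,T^{-2d/H}.\tag{2}$$
Fix a smooth function $\phi$ supported in $(-\frac12,\frac12)^d$ with $0\le\phi\le1=\phi(0)$. On $\mathbb R^d$ define
$$V(x)=\operatorname{dist}(x,E^d),\qquad\phi_i(x)=\phi\big((x-z_i)/r\big).$$

**The noise.** List each residue class of rounds modulo $q$ in increasing order. A *block* is a dyadic interval of such a list, so it has the form $\{t_0+ql:0\le l<n\}\subseteq[1,T]$. Each round lies in $O(\log T)$ blocks, and each interval of rounds is a disjoint union of $O(\log T)$ blocks.

We define a family $\mathcal D$ of vectors in $\mathbb R^T$, allowing repetitions. It contains all coordinate unit vectors. For the other members, identify phases with points of $[0,1)^s$. Take a block, a dyadic cube $Q\subseteq[0,1)^s$ with center $c_Q$ and side $2^{-h}$, where $0\le h\le h_1=\lceil2\log_2T\rceil+1$, and a monomial $f$ of degree at most $s$. For each such triple, $\mathcal D$ contains the vector that vanishes off the block and equals
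$$\mathbf 1\{\omega_{n,l}\in Q\}\,f\big(2^h(\omega_{n,l}-c_Q)\big)$$
in round $t_0+ql$. In any round, $O(\log^2T)$ members of $\mathcal D$ are nonzero, and each has absolute value at most $1$.

The noise will be a Gaussian combination of the members of $\mathcal D$. For $f\in\mathbb R^T$, let $\|f\|_{\mathcal D}^2$ be the least sum of squared coefficients in a representation of $f$ by $\mathcal D$. Then $\|\cdot\|_{\mathcal D}$ is a norm, and $\|f\|_{\mathcal D}\le\|f\|_2$. The *information* of a trajectory $x=x_{1:T}$ is
$$\mathcal I(x)=\sum_{i=1}^k\big\|(\phi_i(x_t))_{t\le T}\big\|_{\mathcal D}^2.$$

**Lemma 9.** *There is a constant $c_0>0$ with the following property. Let $\mathrm{cost}(x)\ge0$ be any movement cost that vanishes on constant trajectories. Suppose that every trajectory with $\mathrm{cost}(x)+\sum_tV(x_t)\le\Gamma$ satisfies*
$$\mathcal I(x)\le\frac{c_0k}{r^2\log^3T}.$$
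*Then the minimax regret is at least $c\min\{\Gamma,rT\}$.*

### 5.2 The Information in a Trajectory

A *neutral motion* is a real sequence $y_t=\sum_{\zeta,j}c_{\zeta,j}t^j\zeta^t\in\mathbb R^d$, where $\zeta$ ranges over the neutral roots and $j$ is less than the multiplicity of $\zeta$.

Write $\zeta^q=e^{2\pi i\,a_\zeta\cdot\theta}$ with $a_\zeta\in\mathbb Z^b$. On a block of size $n$ we have $y_{t_0+ql}=F(\omega_{n,l})$, where each coordinate of $F:\mathcal X\to\mathbb R^d$ lies in the span of the real and imaginary parts of the functions
$$(\omega_0,\omega')\mapsto\omega_0^{\,j}e^{2\pi i\,a_\zeta\cdot\omega'}.$$
The *amplitude* of $y$ on the block is $R=\operatorname{diam}F(\mathcal X)$. The span is a fixed finite-dimensional space, and oscillation is a norm on it modulo constants. Hence
$$\text{all derivatives of $F$ of orders $1,\dots,s+1$ are bounded by $CR$.}\tag{3}$$

The first lemma says that a neutral motion cannot avoid the gaps in the dust.

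**Lemma 10.** *There is a constant $c_1>0$ such that the following holds with $\Lambda=H^2\tau(c_1/H)$. If a neutral motion has amplitude $R\ge12r$ on a block of size $n\ge\Lambda/c_1$, then the sum of $V(y_t)$ over the block is at least $cnR/\Lambda$.*

The second says that its information is bounded by the number of distinct phases.

**Lemma 11.** *Let a neutral motion have amplitude $R\le1$ on a block of size $n$. The $k$ vectors $(\phi_i(y_t))_t$, restricted to the block, can be represented using only the block's members of $\mathcal D$ and the unit vectors of its rounds. The squared coefficients, summed over all $i$, total at most*
$$C\,N\big(n,\ r/\max\{R,r\}\big).$$

Together they bound the information of an arbitrary trajectory.

**Lemma 12.** *Let $x$ be a trajectory in $K$. Suppose the rounds are partitioned into $S$ intervals of length at most $\nu$, and $\|u_t\|\le\upsilon$ except in the first round of each interval. Put $\rho=\upsilon\nu^m+T^{-2}$. Then for every $\epsilon\in[r,1]$,*
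$$\mathcal I(x)\le C\Lambda\,\mathcal J(\epsilon)\Big(S\log T+\frac\epsilon r\Big(\rho T+\sum_tV(x_t)\Big)\Big)+CT\Big(\frac\rho r\Big)^2.$$

### 5.3 Proofs of the Lower Bounds

*Proof of Theorem 5.* Take $r\in[\epsilon_T,3\epsilon_T]$. Suppose that the number of nonzero controls plus $\sum_tV(x_t)$ is at most $\Gamma$, where $\Gamma\ge1$. Start a new interval at each nonzero control. Lemma 12 with $\upsilon=0$, $\nu=T$ and $\epsilon=r$ gives
$$\mathcal I(x)\le C\Lambda\,\mathcal J(\epsilon_T)\,\Gamma\log T.$$
By (1) and (2), we have $k/(r^2\mathcal J(\epsilon_T))\ge c\,\epsilon_TT^{1-2d/H}$. So the hypothesis of Lemma 9 holds with
$$\Gamma=\frac{c\,\epsilon_T\,T^{1-2d/H}}{H^2\,\tau(c_1/H)\log^4T},$$
provided this is at least $1$, and then the regret is at least $c\Gamma$.

Taking $H$ to be an arbitrarily large constant proves the first claim. If $\tau$ is polynomially bounded, taking $H=\log T$ proves the second. In both cases $\Gamma\ge1$ for large $T$, since $\epsilon_TT\ge T^{2/3}$. ∎

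*Proof of Theorem 7.* Let $\alpha\ge1$. Since $\lambda-1$ divides $P$, the control $u_t$ is a fixed linear combination of the last $m$ steps. It is also bounded. Thus $\sum_t\|u_t\|^\alpha\le C_\alpha\sum_t\|x_t-x_{t-1}\|$ for some $C_\alpha\ge1$.

Theorem 9 of [12] gives regret $\widetilde O(T^{\frac{d+1}{d+2}})$ on $K$ when movement is charged by distance. Apply it to the losses $\ell_t/C_\alpha$. The matching lower bound holds without any movement cost [5; 12, Theorem 10].

Now let $\alpha<1$ and $\gamma=\frac{1-\alpha}{(m+2)(s+1)}$. Fix a constant $H$ and take
$$r\asymp T^{-\frac{1+3d/H}{d+2+\gamma}},\qquad\nu=\big\lfloor r^{-\frac{1-\alpha}{m+2}}\big\rfloor,\qquad\upsilon=r\nu^{-m-1}.$$
Suppose $\sum_t\|u_t\|^\alpha+\sum_tV(x_t)\le rT$. The number of controls with norm above $\upsilon$ is at most
$$rT\upsilon^{-\alpha}\le Tr^{1-\alpha}\nu^{m+1}\le T/\nu.$$
Cut at these rounds and also every $\nu$ rounds. Lemma 12 applies with $S\le3T/\nu$ and $\rho\le2r/\nu$. Taking $\epsilon=1/\nu$ and using Lemma 3(3),
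$$\mathcal I(x)\le C\Lambda\,\nu^{\frac s{s+1}}\,\frac{T\log T}{\nu}\le C\Lambda\,r^\gamma\,T\log T.$$
By (2), $k/r^2\ge c\,r^\gamma T^{1+d/H}$. So for large $T$, Lemma 9 applies with $\Gamma=rT$ and gives regret at least $crT$. Since $H$ is arbitrary, the claim follows. ∎

## A Proofs

### A.1 Proof of Lemma 3

(1) A ball of radius $A\delta$ in $\mathcal X$ is covered by $CA^s$ balls of radius $\delta$.

(2) If $\delta\ge1$ then $N(n,\delta)=1$, and if $\delta<\epsilon$ use $N(n,\delta)\le n$. Otherwise let $n'=\min\{n,\lfloor\delta/\epsilon\rfloor\}$. Cover $\{0,\dots,n-1\}$ by $\lceil n/n'\rceil\le1+2n\epsilon/\delta$ runs of $n'$ of its consecutive indices. The phases of a run are the image of $\{\omega_{n',l}\}_l$ under a $1$-Lipschitz map of $\mathcal X$. They are therefore covered by $N(n',\delta)\le N(n',n'\epsilon)\le\mathcal J(\epsilon)$ balls.

(3) Part 2 at scale $r$ gives $N(n,n\epsilon)\le(1+2r/\epsilon)\mathcal J(r)$. For $n\le1/\epsilon$, part 1 gives
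$$N(n,n\epsilon)\le\min\{n,\ C(n\epsilon)^{-s}\}\le C\epsilon^{-s/(s+1)}.$$

(4) We have $\Delta(\omega_{n,l},\omega_{n,l'})=|l-l'|_*$, where $|h|_*=\max\{\iota|h|/n,\|h\theta\|_{\mathbb T}\}$ is symmetric and subadditive on $\mathbb Z$. Let $W=\{h\in\mathbb Z:|h|<n,\ |h|_*\le A\delta\}$. It suffices to bound $|W|$.

Let $Y\subseteq\{0,\dots,n-1\}$ be a maximal set whose pairwise distances exceed $2A\delta$. By maximality and part 1,
$$|Y|\ge N(n,2A\delta)\ge cA^{-s}N(n,\delta).$$
The sets $y+W$, for $y\in Y$, are disjoint subsets of $(-n,2n)$. Hence $|W|\le3n/|Y|$. ∎

### A.2 Proof of Corollary 6

By (1), a bound $\mathcal J(\epsilon)=\epsilon^{-j+o(1)}$ corresponds to effective dimension $d+1-j$. The inequality in part 2 thus follows from Lemma 3(3) and Theorem 5. For $s=0$ it is tight because $\mathcal J=1$.

Let $s\ge1$ and let $\theta$ be typical. Take $n=\lfloor\epsilon^{-s/(s+1)}\rfloor$, so that $n\epsilon\le n^{-1/s}$. For $0<h<n$ we claim that $|h|_*\ge n^{-1/s-o(1)}$. If $\iota=0$, this is typicality. If $\iota=1$, use the term $h/n$ when $h\ge n^{b/s}$, and typicality otherwise.

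The $n$ phases are therefore $n^{-1/s-o(1)}$-separated, and Lemma 3(1) gives $\mathcal J(\epsilon)\ge n^{1-o(1)}$. Theorem 4 now shows that the exponent is exact. When $b=0$ and $\iota=1$, the same argument gives $\mathcal J(\epsilon)\asymp\epsilon^{-1/2}$, which proves part 1.

The roots $\pm1$ contribute nothing to $b$, and each conjugate pair contributes at most one. Hence $m\ge1+2b+\iota$, and $s\le\lfloor m/2\rfloor$. Equality holds for a product of oscillator factors with typical frequencies, multiplied by $\lambda-1$ if $m$ is odd and by $(\lambda-1)^2$ if $m$ is even. This completes part 2.

In part 3 we have $q=b=1$ and $\iota=0$. If $\mu'>\mu$, then $\|h\theta\|_{\mathbb T}\ge c_{\mu'}h^{1-\mu'}$ for all $h\ge1$. For $n=\lfloor\epsilon^{-1/\mu'}\rfloor$ the phases are then $c_{\mu'}n\epsilon$-separated, so $\mathcal J(\epsilon)=\Omega(\epsilon^{-1/\mu'})$.

If $1<\mu'<\mu$, there are fractions with arbitrarily large $Q$ and $|\theta-a/Q|\le\epsilon:=Q^{-\mu'}$. For $l<n$, the phase $l\theta$ is within $n\epsilon$ of a multiple of $1/Q$. So $\mathcal J(\epsilon)\le Q=\epsilon^{-1/\mu'}$. Together these give
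$$\liminf_{\epsilon\to0}\frac{\log\mathcal J(\epsilon)}{\log(1/\epsilon)}=\frac1\mu.$$

By Lemma 3(3), the lower limit is the same along dyadic scales. Also, $\epsilon^{-d-3}/\mathcal J(\epsilon)$ more than doubles when $\epsilon$ is halved, so every dyadic scale equals $\epsilon_T$ for some $T$. Part 3 follows from (1) and Theorems 4 and 5. ∎

### A.3 Proof of Lemma 9

Let $\Sigma=\sum_{f\in\mathcal D}ff^\top\succeq I$. By the least-norm formula, $\|f\|_{\mathcal D}^2=f^\top\Sigma^{-1}f$.

Draw $W\sim\mathcal N(0,\sigma^2\Sigma)$ with $\sigma=c\log^{-3/2}T$. Since $\Sigma_{tt}\le C\log^2T$, a union bound shows that $\max_t|W_t|\le\frac18$ with probability at least $\frac78$ when $c$ is small. Independently draw $\chi$ uniformly from $\{1,\dots,k\}$, and set
$$\ell_t(x)=\operatorname{clip}_{[0,1]}\Big(\tfrac12+W_t+\tfrac14V(x)-\beta\phi_\chi(x)\Big).$$
Here $\beta=cr\le\frac18$ is small enough to make $\ell_t$ $1$-Lipschitz.

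The point $z_\chi$ minimizes every $\ell_t$, so the realized regret is never negative. When $\max_t|W_t|\le\frac18$, nothing is clipped and the realized regret equals
$$\mathrm{cost}(x)+\tfrac14\sum_tV(x_t)+\beta\sum_t\big(1-\phi_\chi(x_t)\big).\tag{4}$$

It suffices to treat a deterministic learner. We let it observe $Y_t=W_t-\beta\phi_\chi(x_t)$, from which it can compute its loss.

Write $\Sigma=\mathsf L\mathsf L^\top$ with $\mathsf L$ lower triangular. Put $Y'=\mathsf L^{-1}Y/\sigma$ and $f_i=\mathsf L^{-1}(\phi_i(x_t))_t$. By triangularity, $x_t$ and all the numbers $f_i(t)$ are functions of $Y'_{1:t-1}$. Let $\mathbb P_i$ be the law of $Y'$ given $\chi=i$. Under $\mathbb P_i$, conditionally on the past,
$$Y'_t\sim\mathcal N\big(-(\beta/\sigma)f_i(t),\ 1\big).$$
Let $\mathbb P_0$ be the standard Gaussian law.

The process $\mathcal I_t=\sum_i\sum_{t'\le t}f_i(t')^2$ is predictable and nondecreasing, and $\mathcal I_T=\mathcal I(x)$. Put $\mathcal I^*=k\sigma^2/(16\beta^2)$. This has the form $c_0k/(r^2\log^3T)$, which defines $c_0$.

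Let $\mathbb P_i'$ be obtained from $\mathbb P_i$ by setting the conditional mean to zero whenever $\mathcal I_t>\mathcal I^*$. The two laws agree on $\{\mathcal I_T\le\mathcal I^*\}$. By the chain rule,
$$\frac1k\sum_i\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i')\le\frac{\beta^2\mathcal I^*}{2\sigma^2k}=\frac1{32}.$$

The events $\mathcal E_i=\{\mathcal I_T\le\mathcal I^*,\ \sum_t\phi_i(x_t)>T/2\}$ are disjoint because $\sum_i\phi_i\le1$. The inequalities of Pinsker and Jensen give
$$\frac1k\sum_i\mathbb P_i(\mathcal E_i)=\frac1k\sum_i\mathbb P'_i(\mathcal E_i)\le\frac1k+\frac18\le\frac58.$$

So with probability at least $\frac14$, formula (4) holds and $\mathcal E_\chi$ fails. If $\mathcal I_T>\mathcal I^*$, the hypothesis makes (4) at least $\Gamma/4$. Otherwise (4) is at least $\beta T/2$. ∎

### A.4 Proof of Lemma 10

We first show that every closed interval $U\subset\mathbb R$ of length $R\ge12r$ contains a point at distance at least $R/(24H)$ from $E$. If $R>4$, one of its endpoints works. If its midpoint is farther than $R/4$ from $E$, the midpoint works.

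Otherwise take $e\in E$ within $R/4$ of the midpoint. Consider the largest interval of the Cantor construction that contains $e$ and has length at most $R/4$. It lies in $U$ and has length at least $R/12$. It is not of the last generation, since the preceding generation has length at most $8r/3\le R/4$. Its middle part was therefore removed, and its center is the required point.

Since $\mathcal X$ is compact and connected, the range of some coordinate of $F$ is a closed interval of length $R$. Hence $V(F(\omega^*))\ge R/(24H)$ for some $\omega^*\in\mathcal X$. By (3), for a small constant $c_1$, we have $V\circ F\ge R/(48H)$ on the ball of radius $\delta=c_1/H$ around $\omega^*$.

At least $\lfloor\delta n\rfloor$ consecutive indices $l$ satisfy this ball's constraint on the coordinate $l/n$; if $\iota=0$, all indices do. Among any $\tau(\delta)$ consecutive indices, one also satisfies the constraint on $l\theta$. Since $\delta n\ge\tau(\delta)$, the ball contains $\omega_{n,l}$ for at least $\delta n/(2\tau(\delta))$ indices. Multiplying by $R/(48H)$ gives the claim. ∎

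### A.5 Proof of Lemma 11

Let $\delta=2^{-h_0}$ be the largest power of two not exceeding $r/\max\{R,r\}$. Since $\delta\ge r/2\ge1/(2T)$, we have $2^{-(h_1-h_0)}\le1/T$.

Put $f_i=\phi_i\circ F$, viewed as a function on $[0,1]^s$. By (3) and the chain rule, its derivatives of order $j\le s+1$ are bounded by $C\delta^{-j}$.

At most $CN(n,\delta)$ dyadic cubes $Q$ of side $\delta$ contain a phase. For each of them, $F(Q)$ has diameter at most $Cr$, so only $O(1)$ of the $f_i$ are nonzero somewhere on $Q$. By Lemma 3(1), it suffices to represent each such pair $(f_i,Q)$ with squared coefficients totalling $O(1)$.

For a dyadic cube $Q'\subseteq Q$ of side $2^{-j}\delta$, let $\Pi_{Q'}$ be the Taylor polynomial of $f_i$ of degree $s$ at the center of $Q'$. Then
$$|f_i-\Pi_{Q'}|\le C2^{-j(s+1)}\quad\text{on }Q'.$$
On $Q$, telescoping gives
$$f_i=\Pi_Q+\sum_{j=1}^{h_1-h_0}\ \sum_{Q'\text{ of side }2^{-j}\delta}\mathbf 1_{Q'}\big(\Pi_{Q'}-\Pi_{\mathrm{parent}(Q')}\big)+O(1/T).$$

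The term for $Q'$ is a polynomial of degree at most $s$ bounded by $C2^{-j(s+1)}$ on $Q'$. By equivalence of norms, its coefficients in the rescaled monomials of $\mathcal D$ obey the same bound. The same applies to $\Pi_Q$, with $j=0$. The squared coefficients thus total at most
$$C\sum_{j\ge0}2^{js}\,2^{-2j(s+1)}=O(1).$$
Representing the remainder by unit vectors adds $O(n/T^2)$. ∎

### A.6 Proof of Lemma 12

**Approximation by a neutral motion.** Let $[t_1,t_2]$ be one of the intervals. Its *core* is what remains after removing $C\log T$ rounds at each end. We claim that on a nonempty core, $\|x_t-y_t\|\le C\rho$ for some neutral motion $y$.

Work in one coordinate and put $X_t=(x_t,\dots,x_{t+m-1})$ for $t_1\le t\le t_2-m+1$. These vectors are bounded, and
$$X_{t+1}=\mathsf AX_t+u_{t+m}e_m,$$
where $\mathsf A$ is the companion matrix of $P$. Split $\mathbb R^m$ into the invariant subspaces belonging to eigenvalues inside, outside and on the unit circle.

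- Iterating forward from $t_1$ bounds the first component of $X_t$ by $C(e^{-c(t-t_1)}+\upsilon)$.
- Iterating backward from $t_2-m+1$ bounds the second by $C(e^{-c(t_2-t)}+\upsilon)$.
- On the third subspace, $\|\mathsf A^j\|\le C(1+j)^{m-1}$. So the third component $X_t^0$ differs from $\mathsf A^{t-t_1}X^0_{t_1}$ by at most $C\upsilon\nu^m$.

The first entry of $\mathsf A^{t-t_1}X^0_{t_1}$ is a neutral motion. On the core, the exponential terms are at most $T^{-2}$. This proves the claim.

**One block.** Partition the cores into $O(S\log T)$ blocks. We claim that on each block the vectors $(\phi_i(y_t))_t$ can be represented with squared coefficients totalling at most
$$C\Lambda\,\mathcal J(\epsilon)\Big(1+\frac\epsilon r\sum_{t\in\text{block}}V(y_t)\Big).\tag{5}$$

Unit vectors alone give a total of at most $n$, which proves (5) when $n<\Lambda/c_1$. If $R\le12r$, Lemma 11 gives a total of $O(1)$.

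In the remaining cases, Lemma 10 gives $nR\le C\Lambda\sum_tV(y_t)$, with the sum over the block. If $R>1$, use $n\le nR\epsilon/r$. If $12r<R\le1$, use Lemma 11 and Lemma 3(2), which gives
$$N(n,r/R)\le(1+2nR\epsilon/r)\,\mathcal J(\epsilon).$$
This proves (5).

**Summation.** Write $\phi_i(x_t)=f_i(t)+f_i'(t)$, where $f_i(t)=\phi_i(y_t)$ on the cores and $f_i(t)=0$ elsewhere. Disjoint blocks use different members of $\mathcal D$. So $\sum_i\|f_i\|_{\mathcal D}^2$ is at most the sum of (5) over the blocks, in which $V(y_t)\le V(x_t)+C\rho$.

Outside the cores, $\sum_if_i'(t)^2\le1$. In a core, at most two of the $f_i'(t)$ are nonzero, and each has absolute value at most $C\rho/r$. Hence
$$\sum_i\|f'_i\|_2^2\le CS\log T+CT(\rho/r)^2.$$
The lemma follows from $\|f_i+f'_i\|_{\mathcal D}^2\le2\|f_i\|_{\mathcal D}^2+2\|f'_i\|_2^2$. ∎

## B Analysis of the Scanning Algorithm

### B.1 Proof of Lemma 8

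Write $n=n_r$, $R=R_r$ and $\delta=r/R=nr\le1$, so that $N(n,\delta)=\mathcal J(r)$. Put $X_l=G_{ql}$ and $\bar z=(z-z_0)/R$, so that $\|\bar z\|\le1$. The weight of the $l$-th observation in $U(z)$ is
$$w_l=\frac{\psi_\delta(X_l-\bar z)}{\gamma_l(X_l)},$$
where $\gamma_l$ is the density of $X_l$.

Each coordinate of $X_l$ has variance in $[1,m+1]$. So $1/\gamma_l$ and its derivatives up to order $s+1$ are $O(1)$ on $B_2(0)$, which contains the support of the numerator. Hence
$$|w_l|\le C\delta^{-d},\qquad\mathbb E|w_l|\le C,\qquad\mathbb E[w_l^2]\le C\delta^{-d}.\tag{6}$$

**Conditional variances.** Each coordinate of $X_l$ is the inner product of a standard Gaussian vector with
$$\mathbf v_l=\big((\bar\zeta^{\,ql})_\zeta,\ \iota\,\tfrac ln\,\bar\zeta_*^{\,ql}\big),$$
viewed as a real vector. We have $\|\mathbf v_l-\mathbf v_{l'}\|_2\ge c\,\Delta(\omega_{n,l},\omega_{n,l'})$. Indeed, each $e^{2\pi i\theta_j}$ is a fixed product of integer powers of the $\zeta^q$, and the last entry of $\mathbf v_l$ has modulus $\iota l/n$.

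Given $X_l$, the vector $X_{l'}$ is Gaussian with independent coordinates of standard deviation $\sigma=\min_a\|\mathbf v_{l'}-a\mathbf v_l\|_2\le C$. The entry for $\zeta=1$ equals $1$ in both vectors, so the minimizer satisfies $|1-a|\le\sigma$. Thus $\|\mathbf v_l-\mathbf v_{l'}\|_2\le C\sigma$, and
$$\sigma\ge c\,\Delta(\omega_{n,l},\omega_{n,l'}).$$

**Correlations.** Suppose $\sigma\ge\delta$. The conditional expectation $\mathbb E[w_{l'}\mid X_l]$ is the integral of $\psi_\delta(\cdot-\bar z)$ against the ratio of the conditional density to $\gamma_{l'}$. On $B_2(0)$, the derivatives of order $s+1$ of this ratio are at most $C\sigma^{-d-s-1}$.

Subtracting the ratio's Taylor polynomial of degree $s$ at $\bar z$ does not change the integral. Therefore
$$\big|\mathbb E[w_{l'}\mid X_l]\big|\le C\delta^{s+1}\sigma^{-d-s-1}\le C\delta^{-d}(\delta/\sigma)^{s+1}.$$
Together with (6), which also covers $\sigma<\delta$, this yields
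$$\big|\mathbb E[w_lw_{l'}]\big|\le C\delta^{-d}\big(1+\Delta(\omega_{n,l},\omega_{n,l'})/\delta\big)^{-s-1}.$$
Sum over dyadic ranges of the distance and apply Lemma 3(4):
$$\sum_{l'}\big|\mathbb E[w_lw_{l'}]\big|\le C\delta^{-d}\sum_{j\ge0}2^{-j(s+1)}\frac{2^{js}n}{\mathcal J(r)}\le\frac{C\delta^{-d}n}{\mathcal J(r)}.\tag{7}$$

**The second moment.** When $w_l\ne0$, the observed loss is within $r$ of the fixed number $b_l=\ell_{t_0+ql}(z)\in[0,1]$. Thus
$$|U(z)|\le\Big|\frac1n\sum_lb_lw_l\Big|+\frac rn\sum_l|w_l|.$$
By (7), the first term has second moment at most $C\delta^{-d}/\mathcal J(r)$. By (6), the second has second moment at most $Cr^2\delta^{-d}$. This suffices because $r\le1/\mathcal J(r)$. ∎

### B.2 Regret Analysis

*Proof of Theorem 4.* Condition on the history before a batch, and let $\bar\ell$ be the average of the loss functions in that batch.

**Cost of a batch.** The trajectory consists of at most three free motions, and each junction causes at most $m$ nonzero controls. Compared with playing $z_0$ throughout, a probe loses at most $1$. A scan loses at most $\sum_tR_r\mathbb E\|G_t\|\le Cqn_rR_r=O(1)$ in expectation. The expected total cost of the batch is therefore at most $M\,p\cdot\bar\ell+C$.

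**Bias.** For $r\le r(z)$, the kernel $\kappa_r(\cdot-z)$ is supported in $K$. For $r=\epsilon$ this holds by the choice of $Z$. For larger $r$ it holds because $\operatorname{dist}(z,\partial K)\ge A_TR_{r/2}\ge r/2$.

Each round $t_0+ql$ is uniform in the batch and independent of $G$. So for $r<r(z)$ and $z_0\in B_{R_r}(z)$,
$$\mathbb E[U(z)]=\int\bar\ell(x)\,\psi_r(x-z)\,dx.$$
Such a scan leaves $K$ with probability at most $T^{-d-1}$, and $|U(z)|\le CT^d$ by (6). Discarding those scans changes the expectation by $O(1/T)$.

The probes contribute exactly $\int\bar\ell(x)\kappa_{r(z)}(x-z)\,dx$ to $\mathbb E[\hat\ell(z)]$. Since $\kappa_{r(z)}+\sum_{r<r(z)}\psi_r=\kappa_\epsilon$ and $\bar\ell$ is $1$-Lipschitz,
$$\big|\mathbb E[\hat\ell(z)]-\bar\ell(z)\big|\le C\epsilon.$$

**Variance.** The $2L$ combinations of level and coin are mutually exclusive. By Lemma 8 and the boundedness of $\kappa$, we have $\mathbb E[\hat\ell(z)^2]\le v(z)$.

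The sum of $p(z)/p(B_a(z))$ over the grid points in any cube of side $a$ is at most $1$. The cube $K$ is covered by $R_r^{-d}$ cubes of side $R_r$. The points with $r(z)=r$ lie within $A_TR_r$ of $\partial K$, so they are covered by $CA_TR_rr^{-d}$ cubes of side $r$. Moreover, $R_r=1/n_r\le1/\mathcal J(r)$. Hence
$$p\cdot v\le CLA_T\sum_r\frac{r^{-d}}{\mathcal J(r)}\le CL^2A_T\,\frac{\epsilon^{-d}}{\mathcal J(\epsilon)}=\widetilde O(\epsilon^3T),\tag{8}$$
where we used Lemma 3(3), $d\ge1$, and (1).

**Multiplicative weights.** By (1), $\eta\le\frac12$ for large $T$. Clipping changes the mean of $\hat\ell(z)$ by at most $2\eta v(z)$. In both cases of step 4 we therefore have
$$\bar\ell(z)-4\eta v(z)-C\epsilon\le\mathbb E[\tilde\ell(z)]\le\bar\ell(z)+C\epsilon,$$
as well as $\mathbb E[\tilde\ell(z)^2]\le4v(z)$ and $\eta\tilde\ell(z)\ge-1$.

Index the batches by $j$. When $\eta\tilde\ell_j\ge-1$, the standard second-order bound for multiplicative weights (see [12, Appendix B]) states that for every $z^*\in Z$,
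$$\sum_j\big(p_j\cdot\tilde\ell_j-\tilde\ell_j(z^*)\big)\le\frac{\ln|Z|}\eta+\eta\sum_jp_j\cdot\tilde\ell_j^{\,2}.$$

Choose $z^*$ within $\epsilon$ of the best fixed action. Take expectations, multiply by $M$, and use (8). Standing still during a final incomplete batch costs at most $M+m$. The regret is thus at most
$$\frac{M\ln|Z|}\eta+\eta T\cdot\widetilde O(\epsilon^3T)+C\Big(\epsilon T+\frac TM+M\Big).$$
With $M=q/\epsilon$ and $\eta=1/(\epsilon^2T)$, every term is $\widetilde O(\epsilon T)$. ∎
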